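\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\FG}{\mathcal{FG}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\fa}{\mathfrak{a}}

\begin{document}

\title[Sharp conditions and rates for universal portfolios]
{Sharp conditions and rates for universal portfolios\\ in stochastic portfolio theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wong proved that Cover's portfolio over all functionally generated portfolios is asymptotically universal, and that its wealth distribution obeys a large deviation principle, when the empirical law of consecutive market weights has an absolutely continuous limit. We replace absolute continuity by a condition which is necessary and sufficient for the underlying Glivenko--Cantelli property, and we make universality quantitative. A single initial distribution satisfies a finite horizon regret bound on every path with bounded returns. If the weights of $n$ stocks have bounded conditional densities on a compact set, its regret at time $T$ is $O(T^{1-1/n})$. For $n\ge4$ no initial distribution does better, whereas the minimax regret over all strategies has the smaller order $T^{1-1/(n-1)}$.
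\end{abstract}

\maketitle

\section{Introduction}
An investor who does not trust any model of stock returns may still try to keep up with the best member of a family of trading rules. Two questions arise: in which markets is this possible, and how much wealth is lost while the best rule is being learned? We study both for the family of functionally generated portfolios.

There are $n\ge2$ stocks, and we put $d=n-1$. The market is a sequence $\{\mu(t)\}_{t\ge0}$ of market weights in the open unit simplex $\Delta_n$. A {\it strategy} $x$ chooses a vector $x(t)$ in the closed simplex $\overline\Delta_n$ as a Borel function of $\mu(0),\dots,\mu(t)$. Its value relative to the market is
\[
V_x(t)=\prod_{s=0}^{t-1}x(s)\cdot\frac{\mu(s+1)}{\mu(s)},
\]
where vectors are divided componentwise.

\subsection{Stochastic portfolio theory}
Functionally generated portfolios were introduced by Fernholz \cite{F02} to construct relative arbitrages. In the formulation of Pal and Wong \cite{PW16}, a map $\pi:\Delta_n\to\overline\Delta_n$ is {\it generated} by a concave function $\Phi:\Delta_n\to(0,\infty)$ if
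\begin{equation}\label{eq:fg}
\pi(p)\cdot\frac qp\ge\frac{\Phi(q)}{\Phi(p)},\qquad p,q\in\Delta_n.
\end{equation}
Let $\FG$ be the set of all such maps, with the uniform topology. We write $V_\pi(t)$ for the relative value obtained by holding $\pi(\mu(s))$ at each time $s$. The family $\FG$ is not separable, and its members may be discontinuous. Campbell and Wong \cite{CW22} study optimization over a regularized subfamily.

\subsection{Universal portfolio theory}
The {\it regret} of a strategy $x$ is
\[
\Reg_x(t)=\log\frac{V^*(t)}{V_x(t)},\qquad V^*(t)=\sup_{\pi\in\FG}V_\pi(t).
\]
An {\it initial distribution} is a Borel probability measure $\nu_0$ on $\FG$ which gives full mass to its support. Following Cover \cite{C91}, who treated constant weights, define
\[
\widehat V(t)=\int V_\pi(t)\,d\nu_0(\pi),\qquad
d\nu_t(\pi)=\frac{V_\pi(t)}{\widehat V(t)}\,d\nu_0(\pi),\qquad
\widehat\pi(t)=\int\pi(\mu(t))\,d\nu_t(\pi).
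\]
Here $\nu_t$ is the {\it wealth distribution} and $\widehat\pi$ is {\it Cover's portfolio}, whose relative value is $\widehat V$. Let
\[
\PP_t=\frac1t\sum_{s=0}^{t-1}\delta_{(\mu(s),\mu(s+1))}.
\]
Our starting point is the main theorem of Wong \cite[Theorem 1.3]{W15}. It assumes that the returns are bounded,
\begin{equation}\label{eq:bounded}
M^{-1}\le\mu_i(t+1)/\mu_i(t)\le M\quad\text{for all }i,t,
\end{equation}
and that $\PP_t$ converges weakly to an absolutely continuous probability measure on $\Delta_n\times\Delta_n$. It concludes that $\frac1t\log V_\pi(t)$ converges uniformly on $\FG$, that $\nu_t$ satisfies a large deviation principle (LDP), and that $\Reg_{\widehat\pi}(t)=o(t)$ for a suitable $\nu_0$. A quantitative bound is asked for in \cite[Problem 5.1]{W15}.

Later work has mostly changed the family. Cuchiero, Schachermayer and Wong \cite{CSW19} prove pathwise universality for compact families of Lipschitz maps, and in continuous time for compact families of smooth generating functions. Allan, Cuchiero, Liu and Pr\"omel \cite{ACLP23} treat families of controlled rough paths, and Bhatt, Ryu and Kim \cite{BRK23} treat portfolios which depend on a finite-valued function of side information. These results do not cover the whole of $\FG$. For that family we know of no earlier rate, and of no weakening of Wong's hypothesis.

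\subsection{Summary of main results}
We first identify the condition which should replace absolute continuity.

\begin{definition}
A probability measure $\PP$ on $\Delta_n\times\Delta_n$ is {\it regular} if, for every positive concave $\Phi$, the function $s\mapsto\Phi(p+s(q-p))$ is differentiable at $0$ for $\PP$-almost every $(p,q)$. A probability measure $m$ on $\Delta_n$ is {\it regular} if every positive concave function is differentiable $m$-almost everywhere.
\end{definition}

If the first marginal of $\PP$ is regular, so is $\PP$, however singular its transitions are. By Zaj\'i\v cek's theorem \cite{Z79}, the points of nondifferentiability of a concave function lie on countably many graphs of differences of convex functions. So $m$ is regular if it vanishes on sets of finite $(n-2)$-dimensional Hausdorff measure; for $n=2$ this says that $m$ has no atoms. Regularity of $m$ is also the sharp hypothesis in Brenier's theorem on optimal transport \cite{G11}.

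Put $\rho(p,q)=\max_i|\log(q_i/p_i)|$. In the first theorem we weaken \eqref{eq:bounded} to
\begin{equation}\label{eq:ui}
\lim_{L\to\infty}\sup_{t\ge1}\int_{\{\rho>L\}}\rho\,d\PP_t=0.
\end{equation}
Throughout, $\nu^*$ is the initial distribution defined in \eqref{eq:prior}. It depends only on $n$.

\begin{theorem}\label{thm:main1}
In {\rm(i)--(iii)}, let the market satisfy \eqref{eq:ui}.
\begin{enumerate}
\item[(i)] (Glivenko--Cantelli property and LDP) Suppose $\PP_t$ converges weakly to a regular $\PP$. Then $W(\pi)=\lim_t\frac1t\log V_\pi(t)$ exists, and the convergence is uniform on $\FG$. For every initial distribution, $\nu_t$ satisfies the LDP with rate $\sup_{\supp(\nu_0)}W-W(\pi)$ on $\supp(\nu_0)$ and $\infty$ elsewhere.
\item[(ii)] (Universality) Suppose $\{\PP_t\}$ is tight and all its limit points are regular. With $\nu_0=\nu^*$ we have $\Reg_{\widehat\pi}(t)=o(t)$. In the situation of {\rm(i)}, both $\frac1t\log\widehat V(t)$ and $\frac1t\log V^*(t)$ tend to $\sup_{\FG}W$.
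\item[(iii)] (Converse to {\rm(i)}) Suppose $\PP_t$ converges weakly to a probability measure $\PP$ which is not regular. Then there is a path $\mu'$ with $\rho(\mu(t),\mu'(t))\to0$, hence with the same limit $\PP$, along which some $\pi\in\FG$ has no asymptotic growth rate.
\item[(iv)] (Converse to {\rm(ii)}) Let $m$ be a probability measure of full support on $\Delta_n$ which is not regular. There is a random path satisfying \eqref{eq:bounded} such that $\PP_t$ converges almost surely to a measure with marginals $m$, and every strategy $x$ has $\limsup_t\frac1t\Reg_x(t)>0$ almost surely.
\end{enumerate}
\end{theorem}

The second theorem needs no asymptotic hypothesis. Use the coordinates
\[
\theta(p)=\big(\log(p_1/p_n),\dots,\log(p_d/p_n)\big)\in\RR^d .
\]
A {\it block} is a cube $z+[0,1)^d$ with $z\in\ZZ^d$, and we identify it with $z$. Let $Z_t$ be the set of blocks visited by $\theta(\mu(s))$, $s<t$, and let $R_t=|Z_t|$. Divide the block $z$ into $2^{kd}$ cubes of side $2^{-k}$. Let $\kappa_t(z,k)$ be the total number of visits before time $t$ to the $2^{k(d-1)}$ most visited of these cubes.

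\begin{theorem}\label{thm:main2}
Assume \eqref{eq:bounded} and let $\nu_0=\nu^*$.
\begin{enumerate}
\item[(i)] (Pathwise bound) There is $C=C(n,M)$ such that, for every path and $t\ge1$,
\[
\Reg_{\widehat\pi}(t)\le C|\theta(\mu(0))|+C\sum_{z\in Z_t}\min_{k\ge0}\big\{\kappa_t(z,k)+2^{kd}\big\}.
\]
\item[(ii)] (Rate) Suppose the market is random and, given the past, each $\theta(\mu(s+1))$ has a density bounded by $D$. There is $C=C(n,M,D)$ such that, for $0<\delta<1$, with probability at least $1-\delta$,
\[
\Reg_{\widehat\pi}(t)\le C\Big(t^{1-1/n}R_t^{1/n}+|\theta(\mu(0))|+\log\frac1\delta\Big)\quad\text{for all }t\ge1.
\]
\end{enumerate}
\end{theorem}

In (ii), universality holds as soon as $R_t=o(t)$. For instance, let $n=2$ and let $\theta(\mu(t))$ be a centered random walk whose steps are bounded and have a bounded density. Then $\{\PP_t\}$ is not even tight, but the law of the iterated logarithm gives a regret of $O(t^{3/4}(\log\log t)^{1/4})$.

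The last theorem determines the optimal rates. Let $K\subset\Delta_n$ be compact and convex with nonempty interior, let $\lambda$ be the uniform distribution on $K$, and let $D>1$. Let $\mathcal M$ be the class of random markets in which the law of $\mu(0)$, and the conditional law of each $\mu(s+1)$ given the past, are at most $D\lambda$. In online learning this is called a smoothed adversary \cite{RST11,BDGR22}.

\begin{theorem}\label{thm:main3}
The following hold for large $T$, with constants depending only on $n$, $K$ and $D$.
\begin{enumerate}
\item[(i)] (All strategies) The minimax regret $\inf_x\sup_{\mathcal M}\EE\,\Reg_x(T)$ has order $T^{1/3}$ if $n=2$, and order $T^{1-1/(n-1)}$ if $n\ge4$. If $n=3$ it lies between $c\sqrt T$ and $C\sqrt T\log T$.
\item[(ii)] (Cover's portfolios) If $n\ge4$, then $\inf_{\nu_0}\sup_{\mathcal M}\EE\,\Reg_{\widehat\pi}(T)$ has order $T^{1-1/n}$, and $\nu^*$ attains this order.
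\end{enumerate}
\end{theorem}

Thus for $n\ge4$ the distribution $\nu^*$ is optimal up to a constant, even among initial distributions chosen with knowledge of $T$, $K$ and $D$. Yet no Cover portfolio on $\FG$ is minimax. Ryabko \cite{R16} showed that all Bayesian mixtures can be suboptimal for a specially constructed class of predictors. The exponents in (i) are those found by Rakhlin and Sridharan \cite{RS14} in online regression for classes of entropy $\epsilon^{-d}$. Such worst-case bounds cannot hold for $\FG$, by Theorem \ref{thm:main1}(iv). What replaces them is an approximation of $\FG$ with pointwise error envelopes (Lemma \ref{lem:approx}).

Section \ref{sec:prelim} collects preliminaries. The three theorems are proved in Sections \ref{sec:ldp}, \ref{sec:finite} and \ref{sec:rates}, and open problems are listed in Section \ref{sec:conclusion}.

\section{Portfolios and generating functions}\label{sec:prelim}
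The letters $c,C$ denote positive constants which may change from line to line. They depend only on the parameters allowed in the theorem being proved. Expectations involving suprema over $\FG$ may be read as outer expectations; our proofs bound these quantities, on the relevant side, by Borel random variables.

\subsection{Relative value}
Put $\ell_\pi(p,q)=\log(\pi(p)\cdot q/p)$, so that $\frac1t\log V_\pi(t)=\int\ell_\pi\,d\PP_t$. We have
\begin{equation}\label{eq:rho}
|\ell_\pi(p,q)|\le\rho(p,q),\qquad|\ell_\pi(p,q)-\ell_\pi(p,q')|\le\rho(q,q').
\end{equation}
If $r\in[M^{-1},M]^n$, the gradient of $x\mapsto\log(x\cdot r)$ on $\overline\Delta_n$ has Euclidean norm at most $G:=\sqrt n\,M^2$.

\subsection{Generating functions}
We use standard convex analysis \cite{R70}; see also \cite{PW16}. Extend each generating function to $(0,\infty)^n$ by homogeneity of degree one. The extension is concave and nondecreasing in each variable. Let $\Pi_\Phi(p)$ be the set of $x\in\overline\Delta_n$ such that $x\cdot q/p\ge\Phi(q)/\Phi(p)$ for all $q$. The supergradients of the extension at $p$ are exactly the vectors $\Phi(p)x/p$ with $x\in\Pi_\Phi(p)$. Hence $\Pi_\Phi(p)$ is nonempty and compact, and it is a singleton exactly when $\Phi$ is differentiable at $p$. The portfolios generated by $\Phi$ are the selections of $\Pi_\Phi$, and a Borel selection exists.

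Let $\ell^+_\Phi(p,q)$ and $\ell^-_\Phi(p,q)$ be the maximum and minimum of $\log(x\cdot q/p)$ over $x\in\Pi_\Phi(p)$. If $\varphi(s)=\log\Phi(p+s(q-p))$, the formula for directional derivatives gives
\begin{equation}\label{eq:onesided}
e^{\ell^+_\Phi(p,q)}=1+\varphi'(0-),\qquad e^{\ell^-_\Phi(p,q)}=1+\varphi'(0+).
\end{equation}
So $\PP$ is regular if and only if $\ell^+_\Phi=\ell^-_\Phi$ $\PP$-almost everywhere for every $\Phi$.

Let $\mathcal C_0$ be the set of generating functions equal to $1$ at the barycenter. Under local uniform convergence it is compact and metrizable \cite[Lemma 4.4]{W15}. The set $\{(\Phi,p,x):x\in\Pi_\Phi(p)\}$ is closed in $\mathcal C_0\times\Delta_n\times\overline\Delta_n$. Therefore $\ell^+$ is upper semicontinuous and $\ell^-$ is lower semicontinuous, jointly in $(\Phi,p,q)$.

\subsection{Logarithmic coordinates}
Let $\mathcal E$ be the set of functions
\[
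f(\theta)=\log\Phi(e^{\theta_1},\dots,e^{\theta_d},1),\qquad\theta\in\RR^d,
\]
where $\Phi$ is a generating function. It is stable under translations, addition of constants and finite minima. By monotonicity and homogeneity, $|f(\theta)-f(\theta')|\le|\theta-\theta'|_\infty$.

\begin{lemma}\label{lem:convex}
For $f\in\mathcal E$, the function $F(\theta)=\frac12|\theta|^2-f(\theta)$ is convex. If $x\in\Pi_\Phi(p)$, then $\theta(p)-(x_1,\dots,x_d)$ is a subgradient of $F$ at $\theta(p)$.
\end{lemma}

\begin{proof}
For $\theta=\theta(p)$ and $y\in\RR^d$,
\[
f(\theta+y)-f(\theta)\le\log\Big(x_n+\sum_{i\le d}x_ie^{y_i}\Big)\le\sum_{i\le d}x_iy_i+\tfrac12|y|^2,
\]
because the Hessian of the middle term is at most the identity. This is the subgradient inequality. A function with a subgradient at every point is convex.
\end{proof}

\section{LDP and universality in regular markets}\label{sec:ldp}

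\subsection{Glivenko--Cantelli property}
The next lemma is in the spirit of the uniformity criteria of Billingsley and Tops{\o}e \cite{BT67}.

\begin{lemma}\label{lem:joint}
Let $\mathbb Q_j\to\PP$ weakly, where $\PP$ is regular and $\rho$ is uniformly integrable with respect to $\{\mathbb Q_j\}$. If $\Phi_j\to\Phi$ in $\mathcal C_0$, then
\[
\int\ell^\pm_{\Phi_j}\,d\mathbb Q_j\to W(\Phi):=\int\ell^+_\Phi\,d\PP.
\]
Moreover, $W$ is continuous on $\mathcal C_0$.
\end{lemma}

\begin{proof}
By Skorokhod's theorem, take $(p_j,q_j)\sim\mathbb Q_j$ converging almost surely to $(p,q)\sim\PP$. Semicontinuity and regularity give, almost surely,
\[
\limsup_j\ell^+_{\Phi_j}(p_j,q_j)\le\ell^+_\Phi(p,q)=\ell^-_\Phi(p,q)\le\liminf_j\ell^-_{\Phi_j}(p_j,q_j).
\]
As $\ell^-\le\ell^+$, both sequences converge. They are uniformly integrable by \eqref{eq:rho}, so their expectations converge. By Fatou's lemma $\rho\in L^1(\PP)$, and we may take $\mathbb Q_j=\PP$ to get the last claim.
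\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}(i) and (ii)]
Suppose $\PP_t$ converges to a regular $\PP$ along some sequence of times. If $\pi$ is generated by $\Phi\in\mathcal C_0$, then $\ell^-_\Phi\le\ell_\pi\le\ell^+_\Phi$. So $W(\pi):=\int\ell_\pi\,d\PP$ is defined for the completed measure and equals $W(\Phi)$. We claim that, along the sequence,
\begin{equation}\label{eq:gc}
\sup_{\pi\in\FG}\Big|\frac1t\log V_\pi(t)-W(\pi)\Big|\to0.
\end{equation}
Otherwise there are times $t_j$ and portfolios $\pi_j$ for which the difference stays away from $0$. By compactness we may assume that their generating functions converge to some $\Phi$. By Lemma \ref{lem:joint} both terms tend to $W(\Phi)$, a contradiction.

(i) Now \eqref{eq:gc} holds along all times. By dominated convergence $W$ is continuous on $\FG$. Let $S=\supp(\nu_0)$. For a Borel set $B$ and an open set $O$, \eqref{eq:gc} gives
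\[
\limsup_t\frac1t\log\int_BV_\pi(t)\,d\nu_0\le\sup_{B\cap S}W,\qquad
\liminf_t\frac1t\log\int_OV_\pi(t)\,d\nu_0\ge\sup_{O\cap S}W.
\]
For the second inequality, restrict the integral to a small neighborhood of a point of $O\cap S$; it has positive mass. Taking $B=O=\FG$ shows that $\frac1t\log\widehat V(t)\to\sup_SW$. Subtracting this limit gives the two bounds of the LDP.

(ii) We use one property of $\nu^*$, which follows from Lemma \ref{lem:approx}(i) below: the normalized generating functions of its atoms are dense in $\mathcal C_0$. Every sequence of times has a subsequence along which $\PP_t$ tends to a regular limit. Along it, \eqref{eq:gc} shows that $\frac1t\log V^*(t)\to\max_{\mathcal C_0}W$, and that $\liminf\frac1t\log\widehat V(t)\ge W(\pi)$ for each atom $\pi$. Since $W$ is continuous on $\mathcal C_0$ and $\widehat V\le V^*$, the two growth rates agree along the subsequence. This proves (ii).
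\end{proof}

\subsection{Necessity of regularity}

\begin{proof}[Proof of Theorem \ref{thm:main1}(iii)]
There are $\Phi$, $\gamma>0$ and a compact set $E$ with $\PP(E)>0$ on which $\ell^+_\Phi-\ell^-_\Phi\ge\gamma$. Every open neighborhood $O$ of $E$ satisfies $\liminf_t\PP_t(O)\ge\PP(E)$. Shrinking the neighborhood slowly, we obtain a set of times $J$ of positive lower density, and points $(p_t,q_t)\in E$ for $t\in J$ whose distance from $(\mu(t),\mu(t+1))$ tends to $0$.

Let $\pi$ be generated by $\Phi$. For fixed $(p,q)$ and small $s$, \eqref{eq:fg} shows that
\[
\exp\ell_\pi(p+s(q-p),q)=1+(1-s)\xi_s,
\]
where $\xi_s$ is a supergradient at $s$ of the function $\varphi$ in \eqref{eq:onesided}. Hence $\ell_\pi(p\mp\epsilon(q-p),q)\to\ell^\pm_\Phi(p,q)$ as $\epsilon\downarrow0$. For $t\in J$ put $\mu^\pm(t)=p_t\mp\epsilon_t(q_t-p_t)$, with $\epsilon_t\to0$ so fast that $\ell_\pi(\mu^\pm(t),q_t)-\ell^\pm_\Phi(p_t,q_t)\to0$. For $t\notin J$ put $\mu^\pm(t)=\mu(t)$.

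Since $E$ is compact, $\rho(\mu(t),\mu^\pm(t))\to0$. By \eqref{eq:rho}, the log return of $\pi$ along $\mu^+$ exceeds that along $\mu^-$ by at least $\gamma1_J(t)-o(1)$. If $\pi$ has no growth rate along one of the two paths, we are done. Otherwise it has two different growth rates. In that case let $\mu'$ follow $\mu^+$ and $\mu^-$ alternately on intervals $[t_j,t_{j+1})$ with $t_{j+1}/t_j\to\infty$. By \eqref{eq:ui} the periods up to $t_j$ contribute $O(t_j)$, so both rates are limit points of $\frac1t\log V_\pi(t)$ along $\mu'$.
\end{proof}

For part (iv) we adapt the bisection argument which shows that thresholds cannot be learned online \cite{L88}. The extra difficulty is that the market has to return to the threshold, and the investor can profit from this predictable move.

\begin{proof}[Proof of Theorem \ref{thm:main1}(iv)]
{\it Step 1: the portfolio.} Take $\Phi$ which is not differentiable $m$-almost everywhere. Replace it by its geometric mean with $(p_1\cdots p_n)^{1/n}$. This averages $\Pi_\Phi$ with the equal weights, so all portfolio weights now lie in $[\frac1{2n},1-\frac1{2n}]$. There are an index $i$, numbers $\alpha\in(0,1)$ and $\gamma>0$, and a Borel set $E$ with $m(E)>0$, such that
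\[
\min_{x\in\Pi_\Phi(p)}x_i\le\alpha-2\gamma,\qquad\max_{x\in\Pi_\Phi(p)}x_i\ge\alpha+2\gamma,\qquad p\in E.
\]
Let $\tau_sp$ be obtained by multiplying $p_i$ by $e^s$ and renormalizing. Choose $p^0$ in the support of $m|_E$ and put $p^\pm=\tau_{\pm\log2}p^0$. Along $s\mapsto\tau_sp^0$, the ratio $\Phi(p)/p_i$ strictly decreases and $\Phi(p)/(1-p_i)$ strictly increases. So there are $A,A'>0$ such that
\[
\Psi(p)=\min\{Ap_i,\ \Phi(p),\ A'(1-p_i)\}
\]
equals the first entry near $p^-$, the second near $p^0$ and the third near $p^+$. Let $\pi$ be generated by $\Psi$. Then $\pi_i=1$ near $p^-$ and $\pi_i=0$ near $p^+$.

For $x\in\Pi_\Psi(\tau_sp)$, the number $e^{-s}x_i$ is a supergradient of the concave function $u\mapsto\log\Psi(p_1,\dots,up_i,\dots,p_n)$ at $u=e^s$. By monotonicity of supergradients,
\begin{equation}\label{eq:jump}
\pi_i(\tau_{-s}p)\ge\alpha+\gamma,\qquad\pi_i(\tau_sp)\le\alpha-\gamma
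\end{equation}
for all $p\in E$ near $p^0$ and all $0<s<s_0(\alpha,\gamma)$. Each map $\pi\circ\tau_{-s}$ belongs to $\FG$, being generated by $\Psi(p_1,\dots,e^{-s}p_i,\dots,p_n)$.

{\it Step 2: the market.} Let $B^0,B^\pm$ be balls of small radius $\delta$ around $p^0,p^\pm$. Let $m^0,m^\pm$ be the normalized restrictions of $m$ to $E\cap B^0$ and $B^\pm$, and put $m^1=\frac{1+\alpha}3m^++\frac{2-\alpha}3m^-$. For a large integer $N$ we can write $Nm=m^0+m^1+(N-2)m^2$ with $m^2$ a probability measure.

The path consists of rounds $k=1,2,\dots$, and all random draws are independent. Round $k$ starts with $k$ cycles. A cycle visits a point $\tau_sp$ with $p\sim m^0$, and then a point $q\sim m^1$. After the cycles we draw $y_k\sim m^2$, replacing it by $p^0$ if $|\theta(y_k)|>\sqrt k$. The path travels to $y_k$, rests there for $(N-2)k$ periods, and travels back to $p^0$. The travel takes $O(\sqrt k)$ steps of bounded length in the coordinates $\theta$, so \eqref{eq:bounded} holds.

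It remains to choose the shifts $s$. Epoch $j$ consists of the rounds with $2^{(j-1)^2}\le k<2^{j^2}$, and it starts with the interval $(0,\delta/j)$. Each cycle uses the midpoint $s$ of the current interval. We then keep the open upper half if $q\in B^+$, and the open lower half otherwise. The shifts tend to $0$, so by Kolmogorov's strong law, almost surely,
\[
\PP_t\to\frac1N\big(m^0\otimes m^1+m^1\otimes m^0\big)+\frac{N-2}N\int\delta_{(y,y)}\,dm^2(y).
\]
Both marginals of the limit equal $m$.

{\it Step 3: the regret.} Let $x^\circ$ be a strategy which gives stock $i$ weight $\alpha$ at the first point of a cycle. At the second point it gives weight $0$ on $B^+$ and weight $1$ on $B^-$. Resting periods do not change relative values, and travel contributes $o(t)$ to their logarithms.

In all other periods, up to a common factor and relative errors $O(\delta)$, stock $i$ doubles or halves and the other stocks stay fixed. After the second point of a cycle the direction is known, and $x^\circ$ is optimal up to $O(\delta)$. After the first point, a weight $w$ on stock $i$ has an expected return relative to $x^\circ$ equal, up to $O(\delta)$, to
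\[
\frac{1+\alpha}3\cdot\frac{1+w}{1+\alpha}+\frac{2-\alpha}3\cdot\frac{2-w}{2-\alpha}=1.
\]
There are $(1+o(1))t/N$ cycles before time $t$. Nonnegative supermartingales are almost surely bounded, so every strategy $x$ satisfies
\[
\log\big(V_x(t)/V_{x^\circ}(t)\big)\le C\delta t/N+o(t)\quad\text{almost surely},
\]
with $C$ independent of $\delta$ and $N$.

Let $s^*$ lie in the last interval of epoch $j$. In each cycle of that epoch, $s<s^*$ if stock $i$ goes up and $s>s^*$ if it goes down. By \eqref{eq:jump}, the log return of $\pi\circ\tau_{-s^*}$ after the first point exceeds that of $x^\circ$ by at least $\gamma/2-C\delta$. After the second point they agree up to $O(\delta)$. Earlier epochs occupy a vanishing fraction of the time. Hence $\limsup_t\frac1t\Reg_x(t)\ge(\gamma/2-C\delta)/N$, which is positive for small $\delta$.
\end{proof}

\section{Finite horizon bounds for Cover's portfolio}\label{sec:finite}

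\subsection{The initial distribution}
We use Bronshtein's theorem \cite{B76}: a uniformly bounded and uniformly Lipschitz family of concave functions on a $d$-dimensional convex body is covered by $\exp(C\epsilon^{-d/2})$ balls of radius $\epsilon\le1$ in the supremum norm. The centers may be taken in the family. Our approximants will be accurate on one block and will be majorants everywhere, so that they can be glued by taking a minimum. Let $B^*=[-1,2]^d$.

\begin{lemma}\label{lem:net}
For each $k\ge0$ there is a finite set $\mathcal E_k\subset\mathcal E$ with $\log|\mathcal E_k|\le C2^{kd}$ and the following property. If $f\in\mathcal E$ and $0\le f(0)<1$, some $g\in\mathcal E_k$ satisfies $g\ge f$ on $\RR^d$ and $g\le f+4^{-k}$ on $B^*$.
\end{lemma}

\begin{proof}
Let $\Phi$ correspond to $f$. At the points $y=(e^{\theta_1},\dots,e^{\theta_d},1)$ with $\theta\in B^*$ we have $c\le\Phi(y)\le C$. So the supergradients $\xi$ at these points satisfy $0\le\xi_i\le\Phi(y)/y_i\le C$. Let $\widetilde\Phi(p)$ be the infimum of $\xi\cdot p$ over all such $\xi$. Then $\widetilde\Phi\ge\Phi$, with equality on the rays through the points $y$.

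The functions $\widetilde\Phi$ are concave, uniformly bounded and uniformly Lipschitz on $\overline\Delta_n$. Cover them by balls of radius $\epsilon$ and add $\epsilon$ to each center. One of the resulting functions $\Psi$ satisfies $\widetilde\Phi\le\Psi\le\widetilde\Phi+2\epsilon$ on the simplex. It suffices to take for $\epsilon$ a small multiple of $4^{-k}$.
\end{proof}

A {\it description} is a finite sequence $\fa=(z_j,b_j,k_j,g_j)_{j=1}^R$ with $R\ge1$, $z_j\in\ZZ^d$, $b_j\in\ZZ$, $k_j\ge0$ and $g_j\in\mathcal E_{k_j}$. It defines
\[
f_\fa(\theta)=\min_j\{b_j+g_j(\theta-z_j)\}\in\mathcal E,\qquad F_\fa(\theta)=\tfrac12|\theta|^2-f_\fa(\theta).
\]
Fix a Borel portfolio $\pi_\fa$ generated by the corresponding concave function. With $z_0=0$ and $b_0=0$, put
\begin{equation}\label{eq:prior}
w(\fa)=\prod_{j=1}^R\frac{c_n\,e^{-|z_j-z_{j-1}|_1-|b_j-b_{j-1}|}}{2^{k_j}|\mathcal E_{k_j}|},\qquad
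\nu^*=\sum_\fa w(\fa)\,\delta_{\pi_\fa}.
\end{equation}
The constant $c_n$ is chosen so that the sum of the $j$th factor over $(z_j,b_j,k_j,g_j)$ is $1/2$. The total mass is then $\sum_{R\ge1}2^{-R}=1$.

Write $\delta^2_{i,r}F(\theta)=F(\theta+re_i)-2F(\theta)+F(\theta-re_i)$. The {\it envelope} of $\fa$ is defined on the block $z_j$ by
\[
\omega_\fa(\theta)=2\min\Big\{1,\ \sum_{i=1}^d\inf_{0<r\le1}\frac{\delta^2_{i,r}F_\fa(\theta)+4^{-k_j}}r\Big\}.
\]
If a block is listed more than once we use its first index, and on unlisted blocks we put $\omega_\fa=0$. We also regard $\omega_\fa$ as a function of $p\in\Delta_n$. Up to an affine function, $F_\fa(z_j+\cdot)$ has a Lipschitz constant on $[-2n,2n]^d$ which depends only on $n$. So Lemma \ref{lem:second} in the Appendix gives, with $k=k_j$,
\begin{equation}\label{eq:envelope}
\sum_Q\sup_Q\omega_\fa\le C2^{k(d-1)},\qquad\int_{z_j+[0,1)^d}\omega_\fa^2\,d\theta\le C4^{-k},
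\end{equation}
where $Q$ runs over the dyadic cubes of side $2^{-k}$ in the block.

\begin{lemma}\label{lem:approx}
Let $\pi\in\FG$ correspond to $f\in\mathcal E$ with $f(0)=0$. Given distinct blocks $z_1,\dots,z_R$ and integers $k_1,\dots,k_R\ge0$, there is a description $\fa$ with these $z_j$ and $k_j$ such that, for all $j$,
\begin{enumerate}
\item[(i)] $0\le f_\fa-f\le4^{-k_j}$ on $z_j+B^*$;
\item[(ii)] $|b_j-b_{j-1}|\le1+|z_j-z_{j-1}|_1$;
\item[(iii)] $|\pi-\pi_\fa|\le\omega_\fa$ at every point of the block $z_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_j=\lfloor f(z_j)\rfloor$. Then (ii) follows from the Lipschitz property of $f$. Obtain $g_j$ by applying Lemma \ref{lem:net} to $f(z_j+\cdot)-b_j$. Every entry of the minimum defining $f_\fa$ dominates $f$ on all of $\RR^d$, and (i) follows.

Let $F=\frac12|\cdot|^2-f$, let $\theta$ lie in the block $z_j$, and let $\xi,\xi'$ be subgradients of $F,F_\fa$ at $\theta$. For $0<r\le1$, part (i) gives
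\[
r\xi_i\le F(\theta+re_i)-F(\theta)\le F_\fa(\theta+re_i)-F_\fa(\theta)+4^{-k_j},
\]
while $r\xi'_i\ge F_\fa(\theta)-F_\fa(\theta-re_i)$. The same inequalities hold in the direction $-e_i$. Therefore $r|\xi_i-\xi_i'|\le\delta^2_{i,r}F_\fa(\theta)+4^{-k_j}$. Now use Lemma \ref{lem:convex} and the inequality $|x-x'|\le2\min\{1,\sum_{i\le d}|x_i-x_i'|\}$ for $x,x'\in\overline\Delta_n$.
\end{proof}

\subsection{Regret bounds}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
Join two blocks of $Z_t$ if the path passes from one to the other in one step. This graph is connected, and by \eqref{eq:bounded} its edges have bounded length. List $Z_t$ in depth-first order along a spanning tree, starting at the block of $\mu(0)$. The traversal uses each edge at most twice, so $\sum_{j\ge2}|z_j-z_{j-1}|_1\le CR_t$.

Given $\pi\in\FG$ and integers $k_j$, take $\fa$ from Lemma \ref{lem:approx}. By \eqref{eq:prior},
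\begin{equation}\label{eq:cost}
\log\frac1{w(\fa)}\le C|\theta(\mu(0))|+C\sum_j2^{k_jd}.
\end{equation}
Since $\widehat V(t)\ge w(\fa)V_{\pi_\fa}(t)$,
\begin{equation}\label{eq:oracle}
\log\frac{V_\pi(t)}{\widehat V(t)}\le\log\frac1{w(\fa)}+G\sum_{s<t}\omega_\fa(\mu(s)).
\end{equation}

(i) Fix a block $z_j$ and let $N_Q$ be the number of visits to its dyadic cube $Q$ of side $2^{-k_j}$. By \eqref{eq:envelope}, for a suitable $C$ the numbers $c_Q=C^{-1}\sup_Q\omega_\fa$ lie in $[0,1]$ and have sum at most $2^{k_j(d-1)}$. Hence $\sum_Qc_QN_Q\le\kappa_t(z_j,k_j)$. Insert this in \eqref{eq:oracle}, use \eqref{eq:cost}, and optimize each $k_j$.

(ii) Consider only descriptions in which all $k_j$ have a common value $k(\fa)$. Given the past, $\theta(\mu(s+1))$ lies in one of at most $C$ blocks. So by \eqref{eq:envelope} the conditional mean of $\omega_\fa(\mu(s+1))$ is at most $C2^{-k(\fa)}$. Since $e^u\le1+4u$ on $[0,2]$, for a suitable $C$ the process
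\[
\sum_\fa w(\fa)\exp\Big(\sum_{s=1}^t\omega_\fa(\mu(s))-Ct2^{-k(\fa)}\Big)
\]
is a nonnegative supermartingale with initial value at most $1$. With probability at least $1-\delta$ it never exceeds $1/\delta$. On that event, for all such $\fa$ and all $t$,
\[
\sum_{s<t}\omega_\fa(\mu(s))\le2+Ct2^{-k(\fa)}+\log\frac1{\delta w(\fa)}.
\]
By \eqref{eq:cost} and \eqref{eq:oracle}, for all $k\ge0$ and $t\ge1$,
\[
\Reg_{\widehat\pi}(t)\le C\big(t2^{-k}+R_t2^{kd}+|\theta(\mu(0))|+\log(1/\delta)\big).
\]
As $R_t\le t$, we can choose $2^k$ within a factor $2$ of $(t/R_t)^{1/n}$.
\end{proof}

\section{Optimal rates}\label{sec:rates}
In this section the market stays in $K$, so \eqref{eq:bounded} holds and $R_t$ is bounded. The upper bound in Theorem \ref{thm:main3}(ii) follows by integrating the tail bound of Theorem \ref{thm:main2}(ii).

Apply Lemma \ref{lem:approx} to a fixed list of blocks covering $\theta(K)$, with all $k_j=k$. By part (ii) of that lemma the $b_j$ take boundedly many values. We obtain finite sets $\mathcal N_k$ of Borel pairs $(\eta,\omega)$, with $\eta\in\FG$ and $0\le\omega\le2$, such that
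\begin{equation}\label{eq:brackets}
\log|\mathcal N_k|\le C2^{kd},\qquad\int\omega^2\,d\lambda\le C4^{-k}.
\end{equation}
Each $\pi\in\FG$ has a pair $(\eta_k,\omega_k)\in\mathcal N_k$ with $|\pi-\eta_k|\le\omega_k$ everywhere on $K$.

\subsection{A chaining strategy}
Aggregating increments at each scale is an idea of Gaillard and Gerchinovitz \cite{GG15}. Our increments are small only in $L^2$, so we truncate them as in Ossiander's bracketing argument \cite{O87}.

Fix $T\ge4$. Let $k^+$ be the least integer with $2^{k^+d}\ge T$, and put
\[
a_k=\sqrt T\,2^{-k(1+d/2)},\qquad
S_k=\max_{(\eta,\omega)\in\mathcal N_k}\sum_{s<T}\min\Big\{1,\frac{\omega(\mu(s))^2}{a_k^2}\Big\}.
\]
Then $Ta_{k^+}\le T^{1-1/d}$. If adapted variables $Y_s\in[0,1]$ have conditional means at most $y$, then $\EE\exp(\sum_{s<T}Y_s)\le e^{2Ty}$. By Jensen's inequality and \eqref{eq:brackets}, every market in $\mathcal M$ therefore satisfies
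\begin{equation}\label{eq:Sk}
\EE S_k\le\log|\mathcal N_k|+CT4^{-k}a_k^{-2}\le C2^{kd}.
\end{equation}

\begin{lemma}\label{lem:clip}
Let $y$ and $y_k$, $k^-\le k\le k^+$, be Euclidean vectors with $|y-y_k|\le w_k$, where $w_{k^-}\le a_{k^-}$. Let $c_k$ be the projection of $y_k-y_{k-1}$ onto the centered ball of radius $2a_{k-1}$, and let $s_k=\min\{1,w_k^2/a_k^2\}$. Then
\[
|c_k|^2\le Ca_k^2(s_{k-1}+s_k),\qquad
\Big|y-y_{k^-}-\sum_{k>k^-}c_k\Big|\le a_{k^+}+C\sum_ka_ks_k.
\]
\end{lemma}

\begin{proof}
The first bound follows from $|c_k|\le\min\{2a_{k-1},w_{k-1}+w_k\}$. If $w_k\le a_k$ for all $k$, no increment is truncated and the error is at most $a_{k^+}$. Otherwise let $l$ be the first index with $w_l>a_l$. No increment before $l$ is truncated, so the error is at most $a_{l-1}+\sum_{k\ge l}2a_{k-1}\le Ca_l=Ca_ls_l$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main3}(i)]
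Let $k^-$ be the largest integer with $a_{k^-}\ge2$. Then $0\le k^-<k^+$, and $2^{k^-}$ has order $T^{1/(d+2)}$. For $k^-<k\le k^+$, let $\mathcal G_k$ be the finite set of maps obtained, as $\pi$ ranges over $\FG$, by projecting $\eta_k-\eta_{k-1}$ pointwise onto the ball of radius $2a_{k-1}$. We have $\log|\mathcal G_k|\le C2^{kd}$.

We define one strategy for each portfolio $\eta$ occurring in $\mathcal N_{k^-}$. Start with equal weights on each $\mathcal G_k$. At time $s$, let $\bar c_k(s)$ be the weighted average of $c(\mu(s))$ over $c\in\mathcal G_k$. Put
\[
u(s)=\eta(\mu(s))+\sum_k\bar c_k(s),
\]
and hold the Euclidean projection $x(s)$ of $u(s)$ onto $\overline\Delta_n$. After observing $r=\mu(s+1)/\mu(s)$, put
\[
\zeta_s=\frac r{x(s)\cdot r}-G\,\frac{u(s)-x(s)}{|u(s)-x(s)|},\qquad\beta_k=\frac1{8Ga_{k-1}},
\]
with $0/0=0$. Multiply the weight of each $c\in\mathcal G_k$ by $1+\beta_k\zeta_s\cdot c(\mu(s))$. This update is from \cite{CMS07}, and the correction for the constraint is from \cite{CO18}.

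Let $y\in\overline\Delta_n$. The projection property gives $(u-x)\cdot(u-y)\ge|u-x|^2$. Together with concavity and $|r/(x\cdot r)|\le G$, this yields
\begin{equation}\label{eq:linear}
\log\frac{y\cdot r}{x(s)\cdot r}\le\frac{r\cdot(y-x(s))}{x(s)\cdot r}\le\zeta_s\cdot(y-u(s)).
\end{equation}
Since $|\zeta_s|\le2G$, we have $|\beta_k\zeta_s\cdot c|\le\frac12$. At time $s$ the total weight on $\mathcal G_k$ is multiplied by $1+\beta_k\zeta_s\cdot\bar c_k(s)$. Compare the total weight with the weight of one map $c$, using $v-v^2\le\log(1+v)\le v$ for $|v|\le\frac12$. We get
\begin{equation}\label{eq:prod}
\sum_{s<T}\zeta_s\cdot\big(c(\mu(s))-\bar c_k(s)\big)\le\frac{\log|\mathcal G_k|}{\beta_k}+4G^2\beta_k\sum_{s<T}|c(\mu(s))|^2.
\end{equation}

Given $\pi$, consider the strategy with $\eta=\eta_{k^-}$. Use \eqref{eq:linear} with $y=\pi(\mu(s))$, decompose $y$ by Lemma \ref{lem:clip} with $y_k=\eta_k(\mu(s))$ and $w_k=\omega_k(\mu(s))$, and apply \eqref{eq:prod} at each level. This gives
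\[
\log\frac{V_\pi(T)}{V_x(T)}\le CTa_{k^+}+C\sum_{k=k^-}^{k^+}a_k(2^{kd}+S_k).
\]
Finally, divide the initial wealth equally among these strategies. This costs at most $C2^{k^-d}$, which is absorbed in the term $k=k^-$. By \eqref{eq:Sk}, the expected regret is at most
\[
CT^{1-1/d}+C\sqrt T\sum_{k=k^-}^{k^+}2^{k(d/2-1)}.
\]
This is $O(T^{1/3})$ for $d=1$, $O(\sqrt T\log T)$ for $d=2$, and $O(T^{1-1/d})$ for $d\ge3$.
\end{proof}

The same decomposition gives a rate in the Glivenko--Cantelli property, which we need in Section \ref{sec:priors}.

\begin{lemma}\label{lem:dev}
Let $d\ge3$, and let $(p_s,q_s)$, $s<T$, be i.i.d.\ in $K\times K$ with $p_s\sim\lambda$. Then
\[
\EE\sup_{\pi\in\FG}\Big|\sum_{s<T}\big(\ell_\pi(p_s,q_s)-\EE\ell_\pi(p_s,q_s)\big)\Big|\le CT^{1-1/d}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:clip} with $k^-=0$, $y=\ell_\pi/G$, $y_k=\ell_{\eta_k}/G$ and $w_k=\omega_k(p_s)$. There are boundedly many terms $y_0$, and they contribute $C\sqrt T$. At level $k$ there are at most $\exp(C2^{kd})$ functions $c_k$. Each is bounded by $2a_{k-1}$ and has second moment at most $C4^{-k}$. By Bernstein's inequality, the expected maximum of the absolute values of their centered sums is at most
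\[
C\sqrt{T4^{-k}2^{kd}}+Ca_k2^{kd}\le Ca_k2^{kd}.
\]
The sum of the absolute remainders is at most $Ta_{k^+}+C\sum_ka_kS_k$, uniformly in $\pi$, where $S_k$ is formed from the $p_s$. Taking expectations bounds the mean of this sum as well. By \eqref{eq:Sk} the total is at most $CTa_{k^+}+C\sum_{k\le k^+}a_k2^{kd}\le CT^{1-1/d}$.
\end{proof}

\subsection{A lower bound for all strategies}
From now on we use $p_1,\dots,p_d$ as coordinates on $\Delta_n$. At a given $p$, a portfolio vector $x$ is determined by the vector $v\in\RR^d$ for which $x\cdot q/p=1+v\cdot(q-p)$. The market portfolio corresponds to $v=0$. For a portfolio generated by $\Phi$, $v$ is a supergradient of $\log\Phi$. Let $p^0$ and $\Sigma$ be the mean and covariance matrix of $\lambda$.

\begin{lemma}\label{lem:base}
Let $\pi^\circ(p)$ maximize $\int\log(x\cdot q/p)\,d\lambda(q)$ over $x\in\overline\Delta_n$. Then $\pi^\circ$ is generated by a concave function $e^{\varphi}$. Near $p^0$ the function $\varphi$ is smooth, $\nabla^2\varphi+\nabla\varphi\nabla\varphi^\top\le-cI$, and
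\[
\int H(p,q)\,d\lambda(q)=0,\qquad\text{where }H(p,q)=\frac{q-p}{1+\nabla\varphi(p)\cdot(q-p)}.
\]
\end{lemma}

\begin{proof}
The maximizer is unique by strict concavity. With inner products in $\RR^n$, define
\[
\Phi(p)=\min_{y\in\overline\Delta_n}\ (y\cdot p)\exp\Big(-\int\log(y\cdot q)\,d\lambda(q)\Big).
\]
This function is positive and concave. The expression minimized is invariant under scaling of $y$, so the minimizer is proportional to $\pi^\circ(p)/p$. Using this $y$ as a competitor at another point gives \eqref{eq:fg}.

In terms of $v$, the first order condition is $\int\frac{q-p}{1+v\cdot(q-p)}\,d\lambda(q)=0$. It holds at $(p,v)=(p^0,0)$, which corresponds to an interior portfolio vector. There the derivatives in $p$ and $v$ are $-I$ and $-\Sigma$. By the implicit function theorem the maximizer $v(p)$ is smooth near $p^0$, with derivative $-\Sigma^{-1}$ at $p^0$. It is a selection of supergradients of $\varphi=\log\Phi$, so $\nabla\varphi=v$ near $p^0$. The claims follow.
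\end{proof}

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$. Fix a small closed cube $U\subset K$ centered at $p^0$ on which the conclusions of Lemma \ref{lem:base} hold. Divide $U$ into $N^d$ cubes $Q=p_Q+[0,h]^d$, and put $\psi_Q(p)=\psi((p-p_Q)/h)$. For signs $\sigma=(\sigma_Q)$ let
\[
\varphi_\sigma=\varphi+ah^2\sum_Q\sigma_Q\psi_Q .
\]
The perturbation is $O(a)$ in $C^2$ and is supported in the interior of $U$. So there is $a_*>0$, independent of $h$ and $\sigma$, such that $e^{\varphi_\sigma}$ is concave on $\Delta_n$ for $0<a\le a_*$. It generates a portfolio $\pi_\sigma$ which equals $\pi^\circ$ outside $U$. Put $Z_Q(p,q)=h\nabla\psi_Q(p)\cdot H(p,q)$ for $p\in Q$, and $Z_Q=0$ otherwise. These functions are uniformly bounded. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\ell_{\pi_\sigma}-\ell_{\pi^\circ}=ah\sum_Q\sigma_QZ_Q+O(a^2h^2)\quad\text{on }K\times K.
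\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main3}(i)]
Let the $\mu(s)$ be i.i.d.\ with law $\lambda$. By the definition of $\pi^\circ$, every strategy satisfies $\EE\log V_x(T)\le\EE\log V_{\pi^\circ}(T)$.

Suppose $N^d\le T$, so that $Th^d\ge c$, and let $Y_Q=\sum_{s<T}Z_Q(\mu(s),\mu(s+1))$. By Lemma \ref{lem:base} the summands are martingale differences. Their variances have order $h^d$, so $\EE Y_Q^2\ge cTh^d$. The terms with even $s$ are independent, centered and bounded, and so are the terms with odd $s$. Hence $\EE Y_Q^4\le C((Th^d)^2+Th^d)\le C(Th^d)^2$. By H\"older's inequality,
\[
\EE|Y_Q|\ge(\EE Y_Q^2)^{3/2}(\EE Y_Q^4)^{-1/2}\ge c\sqrt{Th^d}.
\]
With hindsight we may take $\sigma_Q$ to be the sign of $Y_Q$. Then \eqref{eq:taylor} gives
\[
\EE\,\Reg_x(T)\ge ca\sqrt T\,h^{1-d/2}-Ca^2Th^2.
\]
Take $N=\lfloor T^{1/3}\rfloor$ if $d=1$ and $N=\lfloor T^{1/d}\rfloor$ if $d\ge2$, and let $a$ be a small constant.
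\end{proof}

\subsection{A lower bound for all initial distributions}\label{sec:priors}
We now hide the signs $\sigma$ in the drift of the market. The portfolio $\pi_\sigma$ then gains order $h$ per period. The entropy bound \eqref{eq:brackets} will show that no distribution on $\FG$ collects most of this gain for a typical $\sigma$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main3}(ii)]
Here $d\ge3$, and we fix $a=a_*$.

{\it Step 1: the markets.} Put
\[
g_\sigma(p)=h\sum_Q\sigma_Q\,\partial_1\psi_Q(p),\qquad b(q)=\epsilon\,e_1^\top\Sigma^{-1}(q-p^0).
\]
Here $\epsilon>0$ is a constant so small that $0\le1+g_\sigma(p)b(q)\le D$ on $K\times K$. We have
\[
\int b\,d\lambda=\int g_\sigma\,d\lambda=\int b\,g_\sigma\,d\lambda=0,
\]
where the last identity follows from integration by parts and $\int\psi=0$. So the kernel $(1+g_\sigma(p)b(q))\,d\lambda(q)$ defines a Markov chain with invariant law $\lambda$, and its two-step kernel is exactly $\lambda$. Started from $\lambda$, the chain belongs to $\mathcal M$.

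The pairs $(\mu(s),\mu(s+1))$ with $s$ in a fixed residue class modulo $3$ are i.i.d. Let $W_\sigma(\pi)$ be the mean of $\ell_\pi$ under their law. By Lemma \ref{lem:dev}, uniformly in $\sigma$ and $h$,
\begin{equation}\label{eq:noise}
\EE\sup_{\pi\in\FG}|\log V_\pi(T)-TW_\sigma(\pi)|\le CT^{1-1/d}.
\end{equation}

{\it Step 2: growth rates.} Write
\[
W_\sigma(\pi)-W_\sigma(\pi^\circ)=\iint(\ell_\pi-\ell_{\pi^\circ})\,d\lambda\,d\lambda+X_\sigma(\pi),
\]
where $X_\sigma(\pi)=\iint g_\sigma(p)b(q)(\ell_\pi-\ell_{\pi^\circ})(p,q)\,d\lambda(p)\,d\lambda(q)$. The first term on the right is nonpositive for every $\pi$. For $\pi=\pi_\sigma$ it is $O(h^2)$, by \eqref{eq:taylor} and Lemma \ref{lem:base}. Let $\chi(p)=\int b(q)H(p,q)\,d\lambda(q)$. By \eqref{eq:taylor} again,
\[
X_\sigma(\pi_\sigma)=ah\sum_Q\int_Q(h\partial_1\psi_Q)\,(h\nabla\psi_Q\cdot\chi)\,d\lambda+O(h^2).
\]
The function $\chi$ is continuous, $\chi(p^0)=\epsilon e_1$, and $\int(\partial_1\psi)^2>0$. So if $U$ was chosen small enough, the sum is bounded below by a positive constant. Thus there is $c_1>0$ such that, for small $h$, all $\sigma$ and all $\pi\in\FG$,
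\[
W_\sigma(\pi_\sigma)-W_\sigma(\pi^\circ)\ge c_1h,\qquad W_\sigma(\pi)-W_\sigma(\pi^\circ)\le X_\sigma(\pi).
\]
Combine this with \eqref{eq:noise}. In the market indexed by $\sigma$, every initial distribution satisfies
\begin{equation}\label{eq:reduction}
\EE\,\Reg_{\widehat\pi}(T)\ge c_1Th-\log\int e^{TX_\sigma(\pi)}\,d\nu_0(\pi)-CT^{1-1/d}.
\end{equation}

{\it Step 3: averaging over $\sigma$.} Let $\EE_\sigma$ denote the average over independent uniform signs. We can write $X_\sigma(\pi)=\sum_Q\sigma_QA_Q(\pi)$, where $|A_Q(\pi)-A_Q(\pi')|\le C\int_Q|\pi-\pi'|\,d\lambda$. The Cauchy--Schwarz inequality and $\cosh u\le e^{u^2/2}$ give
\begin{equation}\label{eq:subgauss}
\EE_\sigma e^{u(X_\sigma(\pi)-X_\sigma(\pi'))}\le\exp\big(Cu^2h^d\|\pi-\pi'\|^2_{L^2(\lambda)}\big),\qquad u\in\RR.
\end{equation}
Let $\eta_k(\pi)$ be the first portfolio in $\mathcal N_k$, in some fixed order, which is closest to $\pi$ in $L^2(\lambda)$. This is a Borel function of $\pi$, and $\|\pi-\eta_k(\pi)\|_{L^2(\lambda)}\le C2^{-k}$.

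There are at most $\exp(C2^{kd})$ increments $X_\sigma(\eta_k(\pi))-X_\sigma(\eta_{k-1}(\pi))$, where we set $\eta_{-1}=\pi^\circ$. By \eqref{eq:subgauss}, their expected maximum is at most $Ch^{d/2}2^{-k}2^{kd/2}$. Since $d\ge3$ and $X_\sigma(\pi^\circ)=0$, summing over $k\le j$ gives
\[
\EE_\sigma\max_\pi X_\sigma(\eta_j(\pi))\le Ch^{d/2}2^{j(d/2-1)}=Ch\,(2^jh)^{d/2-1}.
\]
For the remainder we use Jensen's inequality and \eqref{eq:subgauss}:
\[
\EE_\sigma\log\int e^{T(X_\sigma(\pi)-X_\sigma(\eta_j(\pi)))}\,d\nu_0(\pi)\le CT^2h^d4^{-j}.
\]
Recalling that $n=d+1$, we obtain for every $j\ge0$
\begin{equation}\label{eq:mixture}
\EE_\sigma\log\int e^{TX_\sigma(\pi)}\,d\nu_0(\pi)\le CTh\Big((2^jh)^{d/2-1}+\frac{Th^n}{(2^jh)^2}\Big).
\end{equation}

Let $\alpha>0$ be a small constant and take $N=\lceil(T/\alpha^3)^{1/n}\rceil$, so that $Th^n\le\alpha^3$. For large $T$ choose $j$ with $\alpha/2<2^jh\le\alpha$. If $\alpha$ is small enough, the right side of \eqref{eq:mixture} is at most $c_1Th/2$. By \eqref{eq:reduction}, for some $\sigma$,
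\[
\EE\,\Reg_{\widehat\pi}(T)\ge\tfrac12c_1Th-CT^{1-1/d}\ge cT^{1-1/n}
\]
once $T$ is large. No constant depends on $\nu_0$.
\end{proof}

\section{Conclusion and further problems}\label{sec:conclusion}
When the empirical measures converge, growth rates on $\FG$ can fail to exist only if the market spends a positive fraction of its time arbitrarily close to kinks of a concave function and moves across them. When the market weights have bounded conditional densities, Cover's portfolio learns the family at a polynomial rate. This settles the quantitative part of \cite[Problem 5.1]{W15}. We have not addressed its computational part: our strategies use very large nets, and we have not tracked how the constants depend on $n$. Two questions about rates remain in low dimension.

\begin{problem}
Determine the best regret attainable by Cover's portfolio over $\mathcal M$ for $n=2$ and $n=3$. Decide whether the logarithm in Theorem \ref{thm:main3}(i) is needed for $n=3$.
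\end{problem}

\begin{problem}
For fixed $n$, find an initial distribution with regret $O(T^{1-1/n})$ for which $\widehat\pi(t)$ can be approximated in time polynomial in $t$.
\end{problem}

\appendix
\section{}
Part (i) of the following lemma is close to the estimate of Carlier, Delalande and M\'erigot \cite[Theorem 2.1]{CDM24} on the near-singular set of a convex function. In part (ii) it matters that $r$ may depend on the point. With $r=h$ fixed, a single kink would make the integral of order $h$.

\begin{lemma}\label{lem:second}
Let $F:\RR^d\to\RR$ be convex and $L$-Lipschitz on $[-2n,2n]^d$. Let $h=2^{-k}\le1$, fix $1\le i\le d$, and put
\[
\omega(\theta)=\inf_{0<r\le1}\frac{\delta^2_{i,r}F(\theta)+h^2}r.
\]
There is $C=C(d,L)$ such that
\begin{enumerate}
\item[(i)] $\sum_Q\sup_Q\omega\le Ch^{1-d}$, where $Q$ runs over the dyadic cubes of side $h$ in $[0,1)^d$;
\item[(ii)] $\int_{[0,1)^d}\omega^2\le Ch^2$.
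\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $r=h$, and let $c$ be the center of $Q$. Subtracting a supporting affine function at $c$ leaves second differences unchanged. It produces a convex function $\widetilde F\ge0$ with $\widetilde F(c)=0$. For $\theta\in Q$, the points $\theta\pm he_i$ lie in the convex hull of the points $c\pm nhe_j$. Therefore
\[
\delta^2_{i,h}F(\theta)\le2\max_{j,\pm}\widetilde F(c\pm nhe_j)\le2\sum_j\delta^2_{j,nh}F(c).
\]
The sum of $\delta^2_{j,nh}F(c)$ along a row of centers parallel to $e_j$ telescopes. At most $2n$ first differences remain, each of size at most $Lnh$. There are $h^{1-d}$ rows in each direction. Dividing by $h$, and adding $h$ for each of the $h^{-d}$ cubes, gives (i).

(ii) By Fubini's theorem it suffices to work on one line parallel to $e_i$. Let $\varsigma$ be the second derivative measure of $F$ on that line, so that $\varsigma([-1,2])\le2L$ and $\delta^2_{i,r}F(x)\le r\,\varsigma((x-r,x+r))$. For a dyadic interval $I\subset[0,1)$, let $3I$ be the concentric open interval three times as long. Call $I$ {\it heavy} if $|I|\,\varsigma(3I)>h^2$. There are finitely many heavy intervals, and the maximal non-heavy intervals $J$ partition $[0,1)$.

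On $J$, the choice $r=|J|$ gives $\omega\le2h^2/|J|$. Each $J$ is either $[0,1)$ or half of a heavy interval. Hence
\[
\int_0^1\omega^2\le4h^4\sum_J\frac1{|J|}\le4h^4\Big(1+4\sum_{I\text{ heavy}}\frac1{|I|}\Big).
\]
Go through the heavy intervals in order of increasing length, and select $I'$ whenever $3I'$ is disjoint from the triples of those already selected. For every heavy $I$ there is a selected $I'$ with $|I'|\le|I|$ and $3I\cap3I'\ne\emptyset$. Given $I'$, there are at most seven such $I$ of each length. Thus
\[
\sum_{I\text{ heavy}}\frac1{|I|}\le14\sum_{I'}\frac1{|I'|}\le\frac{14}{h^2}\sum_{I'}\varsigma(3I')\le\frac{28L}{h^2},
\]
and (ii) follows.
\end{proof}

\end{document}
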